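# How Much Must the Principal Observe? A Sharp Threshold for Random Principal-Agent Boolean Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a principal-agent Boolean game, a principal observes some of the variables and offers payments that depend on them. She wants a pure Nash equilibrium to exist and every such equilibrium to satisfy her objective. We determine how many variables she must observe in a random game. Each of $n$ agents controls one variable, the goals and the objective have independent random truth tables, and costs are drawn independently from a fixed distribution with finite support. With high probability the required number takes one of two explicit consecutive values, both linear in $n$. For uniformly random goals and no costs it is $n\log_3(3/2)-\log_3 n+O(1)$.

The cause of the lower bound changes when the goal density $q$ satisfies $q(1-q)=1/5$. When $q(1-q)\ge1/5$ and the observable set is fixed in advance, testing unwanted equilibria one at a time gives the right answer with high probability. When $q(1-q)<1/5$, there is a linear range of sizes in which, with high probability, the unwanted equilibria cannot all be eliminated, although every collection of them up to an exponential size can.

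## 1 Introduction

An employer can attach rewards only to conduct that she monitors. If she monitors too little, her employees may settle into an outcome that she dislikes and that no contract can dislodge. Since monitoring is expensive, she would like to know how little is enough.

Hyland, Gutierrez and Wooldridge [2023] formulated this kind of moral hazard in Boolean games. Agents put their logical goals ahead of money, and payments may depend only on a set of observable variables. An objective is *A-Nash contractible* if some contract leaves at least one equilibrium, and only equilibria that satisfy the objective. One obstacle is an unwanted *hard* equilibrium, which survives every contract and can be recognised from its neighbouring profiles. A second obstacle is that equilibria which can be removed separately may be impossible to remove together. For this, they use a global condition on deviation graphs. They leave the choice of what to observe as a direction for future work.

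We ask how small the observable set can be, and when the global condition can be replaced by a local test. We answer both questions for random games with one variable per agent and independent costs from a fixed finite distribution.

Suppose that each goal holds at each profile independently with probability $q$, and that the objective is also random, with fixed density. Let $\tau$ be the probability that two independent costs are equal, and put
$$a=q(1-q),\qquad \beta=1+(1-2a)\tau,\qquad m=\max\{2a,\sqrt{a(1-a)}\}.$$
Even if the principal chooses what to observe after seeing the game, the number of variables she needs is, with high probability,
$$\frac{n\ln\beta-\ln n}{\ln(\beta/m)}+O(1).$$
Theorem 1 and Corollary 1 locate this number within two consecutive integers.

The two terms in $m$ correspond to the two obstacles, and they cross at $a=1/5$. Theorem 2 describes the consequence for an observable set fixed in advance. If $a\ge1/5$, hard equilibria are with high probability the only obstacle. If $a<1/5$, the second obstacle forces the principal to observe linearly many additional variables.

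For instance, take $q=0.1$ and no costs. Unwanted hard equilibria disappear once about $25.9\%$ of the variables are observed, but a successful contract requires about $32.4\%$. In between, every set of unwanted equilibria that witnesses the failure is exponentially large.

## 2 Related Work

**Moral Hazard and Monitoring:** Team contracts go back to Holmström [1982], and their combinatorial study to Babaioff et al. [2006]. Winter [2004] requires the desired behaviour to be the only equilibrium. Saig et al. [2026] study which signals a principal should pay to inspect. These works optimise a monetary objective, whereas we ask when any successful contract exists.

**Incentives in Boolean Games:** Wooldridge et al. [2013] study taxation under full observation. In that setting, Harrenstein et al. [2014; 2017] introduce hard and soft equilibria and study the elimination of sets of equilibria. The closest work is Hyland et al. [2023], whose model we use. The classification of single profiles in Section 4 is the one-variable case of their description of inducible and hard equilibria. Their results concern a given observable set and worst-case complexity. We know of no earlier threshold for contractibility in random games.

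**Random Games:** Amiet et al. [2021] study binary-action games with independent payoffs that may tie. Their results give about $\beta^n$ equilibria in our model before any contract is offered. Quattropani and Scarsini [2020] study the welfare of these equilibria. Neither work involves a principal.

**Probabilistic Methods:** We encode contracts as hypercube orientations, a device familiar from hat-guessing problems [Buhler et al., 2011]. The idea of weighting solutions to cancel low-order correlations in a second moment comes from Achlioptas and Peres [2004]. Using the local lemma to build well-spread distributions appears in Jain and Pham [2024].

## 3 Preliminaries

**Notation:** We write $Q_\ell$ for the hypercube graph on $\{0,1\}^\ell$, and $v^i$ for $v$ with coordinate $i$ flipped. A vertex is *even* or *odd* according to its number of ones. Given an orientation, $\mathrm{In}(o)$ is the set of directions whose edge points into $o$. An orientation is *balanced* if every in-degree is $\lfloor\ell/2\rfloor$ or $\lceil\ell/2\rceil$. The binary entropy function is $H$. *With high probability* (whp) means with probability tending to $1$ as $n\to\infty$.

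**Games and Contracts:** Agent $i\in\{1,\dots,n\}$ controls one variable $p_i$, so profiles are vertices $v$ of $Q_n$. The agent has a propositional goal $\gamma_i$ and a cost $c_i(v)\in\mathbb Q_{\ge0}$. The principal has an objective $\varphi$. A profile is *good* if it satisfies $\varphi$, and *bad* otherwise.

Let $\mathcal O$ be a set of observable variables, which we identify with their owners. The other agents are *hidden*. A contract $\kappa$ pays agent $i$ an amount $\kappa_i(o)\in\mathbb Q_{\ge0}$ at the observation $o=v|_{\mathcal O}$. Each agent first seeks to satisfy its goal, and then to maximise $\kappa_i(v|_{\mathcal O})-c_i(v)$. Throughout, *equilibrium* means pure Nash equilibrium.

A profile is a *hard equilibrium* if it is an equilibrium under every contract. A set of profiles is *eliminable* if some contract makes none of them an equilibrium. We call $\mathcal O$ *sufficient* if some contract has an equilibrium and has no bad equilibrium. This is A-Nash contractibility. Supersets of sufficient sets are sufficient, since a contract may ignore variables.

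**Random Games:** Fix $q,\rho\in(0,1)$ and a cost distribution with finite support in $\mathbb Q_{\ge0}$. Make the following choices independently for all $i$ and $v$:

- the goal $\gamma_i$ holds at $v$ with probability $q$;
- the cost $c_i(v)$ is drawn from the cost distribution;
- the profile $v$ is bad with probability $\rho$.

Define $\tau,a,\beta,m$ as in the introduction. Then $a\le1/4$, $1<\beta<2$ and $m\le1/2$. Costless games have $\tau=1$. Implicit constants may depend on all fixed parameters.

The *data* of the edge $\{v,v^i\}$ are the values of $\gamma_i$ and $c_i$ at its two ends. Different edges have independent data. An edge is observed or hidden according to its agent.

**The Local Lemma:** We use the following form [Haeupler et al., 2011, Theorems 1.1 and 2.1]. Consider finitely many events determined by independent variables. Suppose that each shares variables with at most $d$ others and has probability at most $x(1-x)^d$, where $0<x<1$. Then with positive probability none occurs. Moreover, any event $A$ sharing variables with at most $d'$ of them satisfies
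$$\Pr[A\mid\text{none occurs}]\le(1-x)^{-d'}\Pr[A].$$

## 4 The Monitoring Problem

We study the following problem.

> MINIMUM MONITORING:
> *Given*: Game $B$, formula $\varphi$.
> *Question*: What is the least size $\mathrm{mon}(B,\varphi)$ of a sufficient set?

The answer is $\infty$ if no set is sufficient.

Fix $\mathcal O$ of size $\ell$. Agent $i$ is *locked* at $v$ if $\gamma_i$ holds at $v$ and fails at $v^i$. It is *neutral* if $\gamma_i$ has the same value at both. An observed agent has no beneficial deviation from $v$ exactly when it is locked, or it is neutral and
$$c_i(v)-c_i(v^i)\le\kappa_i(o)-\kappa_i(o^i),\qquad o=v|_{\mathcal O}.\tag{1}$$
The same holds for a hidden agent, with $0$ on the right.

Call $v$ *stable* if no hidden agent has a beneficial deviation. This does not depend on the contract. A *candidate* is a stable profile at which every observed agent is locked or neutral. Its *clause* is the set $T\subseteq\mathcal O$ of neutral observed agents. Only candidates can be equilibria.

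An orientation of the observation cube $Q_\ell$ defines a contract. It pays $i$ one more than the largest possible cost when $i\in\mathrm{In}(o)$, and nothing otherwise. Under this contract,
$$\text{a candidate with observation $o$ and clause $T$ is an equilibrium}\iff T\subseteq\mathrm{In}(o).\tag{2}$$
In particular, the hard equilibria are the candidates with empty clause.

**Example 1.** Take two agents with goals $\top$ and no costs. Let $\mathcal O=\{p_1\}$ and $\varphi=p_2$. The bad profiles $(0,0)$ and $(1,0)$ both have clause $\{1\}$, so either can be eliminated. Eliminating both would require agent 1 to be paid strictly more for each of its actions than for the other.

In the random game, an agent is locked with probability $a$ and neutral with probability $1-2a$. A hidden agent has no beneficial deviation with probability $a+(1-2a)(1+\tau)/2=\beta/2$. The expected number of stable profiles per observation is therefore $M=\beta^{n-\ell}$. A stable profile is a candidate with clause $T$ with probability $\pi(T)=(1-2a)^{|T|}a^{\ell-|T|}$, and
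$$\sum_{T\subseteq\omega}\pi(T)=(1-a)^{|\omega|}a^{\ell-|\omega|}\qquad(\omega\subseteq\mathcal O).\tag{3}$$

Define
$$\mu_\ell=\rho\beta^{n-\ell}(2a)^\ell,\qquad \lambda_\ell=\rho\beta^{n-\ell}G_\ell,\qquad
G_\ell=\begin{cases}(a(1-a))^{\ell/2}&\ell\text{ even},\\ \tfrac12(a(1-a))^{(\ell-1)/2}&\ell\text{ odd}.\end{cases}$$
Here $\mu_\ell$ is the expected number of bad hard equilibria, and $2^\ell\lambda_\ell$ is the expected number of bad equilibria under a fixed balanced orientation. We have
$$\max\{\mu_\ell,\lambda_\ell\}=\Theta\big(\beta^n(m/\beta)^\ell\big).\tag{4}$$
Put $\alpha=\ln\beta/\ln(\beta/m)$, which lies in $(0,1/2)$. We call $\ell=\ell(n)$ *critical* if $\ell=\alpha n+O(\log n)$. For critical $\ell$, the quantity in (4) lies between $n^{-O(1)}$ and $n^{O(1)}$.

For $0<\delta<1/2$, summing over clauses gives
$$\Pr[v\text{ is a bad candidate with }|T|\le\delta\ell]\le2^{-n}\mu_\ell\big(2^{H(\delta)}a^{-\delta}\big)^\ell.\tag{5}$$
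Fix $\delta$ with $2^{H(\delta)}a^{-\delta}\le2^{1/4}$. A clause is *short* if $|T|\le\delta\ell$, and *long* otherwise. Call $\mathcal O$ *clean* if it has no bad hard equilibrium and any two bad candidates with short clauses have observations at distance greater than $\ln\ell$.

**Proposition 1.** *Let $\ell$ be critical.*

1. *For fixed $\mathcal O$ of size $\ell$, the probability of having no bad hard equilibrium and the probability of being clean are both $(1+o(1))e^{-\mu_\ell}$.*
2. *If $\mu_\ell\le(1-\varepsilon)\ln\binom n\ell$ for a fixed $\varepsilon>0$, then whp some set of size $\ell$ is clean.*

*Proof.* Consider events $A_v$, one per profile, with common probability $p\le n^{O(1)}2^{-n}$. Suppose that $A_v$ is determined by $\varphi(v)$ and the data of the edges at $v$. Events at adjacent profiles are independent given their common edge, and each possible value of that edge's data has probability bounded below. Hence $\Pr[A_u\cap A_v]=O(p^2)$ for $u\ne v$.

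Let $\bar A_S$ be the event that no $A_u$ with $u\in S$ occurs, and let $v\notin S$. The local lemma with $x=2p$ gives $\Pr[A_v\mid\bar A_S]\le p+O(np^2)$. Let $S'$ be $S$ without the neighbours of $v$. The local lemma also gives
$$\Pr[A_v\mid\bar A_S]\ge p-\sum_{u\in S\setminus S'}\Pr[A_u\cap A_v\mid\bar A_{S'}]\ge p-O(np^2).$$
Multiplying these conditional probabilities yields
$$\Pr[\text{no }A_v\text{ occurs}]=(1+o(1))e^{-2^np}.\tag{6}$$

Taking $A_v$ to mean that $v$ is a bad hard equilibrium gives the first estimate. There are at most $2^{2n-\ell+o(n)}$ pairs of profiles with observations within distance $\ln\ell$. By (5) and the same pair estimate, each pair consists of bad candidates with short clauses with probability at most $2^{-2n+\ell/2+o(n)}$. By the local lemma, conditioning on the absence of bad hard equilibria increases this by a factor of at most $1+o(1)$. A union bound proves part 1.

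For part 2, let $X$ count the clean sets of size $\ell$. A profile is hard for both $\mathcal O$ and $\mathcal O'$ exactly when it is hard for their union. Put $j=|\mathcal O'\setminus\mathcal O|$. By (6), the probability that neither set has a bad hard equilibrium is $(1+o(1))\exp(-2\mu_\ell+\mu_{\ell+j})$. Since $\mu_{\ell+j}\le2^{-j}\mu_\ell$,
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le(1+o(1))\binom n\ell^{-1}\sum_j\binom\ell j\binom{n-\ell}j\exp(2^{-j}\mu_\ell).$$
The terms with $j>\sqrt n$ contribute at most $1+o(1)$. The others contribute at most $e^{o(n)}\binom n\ell^{-\varepsilon}=o(1)$. Chebyshev's inequality gives $X>0$ whp. ∎

## 5 Contract Design

We now turn to the second obstacle. The observation cube has $\ell/2$ edges per vertex, so an orientation gives the principal $\ell/2$ binary choices per observation. We show that these choices can remove $(\ell/2)\ln2$ expected bad equilibria per observation, asymptotically, and that no contract does better.

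Let $j(v)$ be the number of observed agents $i$ for which $v^i$ is stable. A stable profile is *isolated* if $j(v)=0$.

**Lemma 1.** *Let $\ell$ be critical. There is a constant $J$ such that, for each fixed $\xi>0$, the following hold with probability $1-o(2^{-n})$. Every $v$ has $j(v)\le J$. Every observation has $(1\pm\xi)\rho M$ bad stable profiles, $(1\pm\xi)(1-\rho)M$ good stable profiles, and at most $\xi M$ stable profiles that are not isolated.*

*Proof.* Stability has probability $s=(\beta/2)^{n-\ell}=2^{-\Omega(n)}$ and is independent across observations. Thus $\Pr[j(v)>J]\le(ns)^{J+1}$, which is $o(4^{-n})$ for large $J$.

Fix an observation and split its profiles by parity. Within a parity class, each of the three counts is a sum of independent indicators. The means are $\rho M/2$, $(1-\rho)M/2$ and at most $nsM=o(M)$. Chernoff's bound gives failure probability $e^{-\Omega(M)}$. Since $M=2^{\Omega(n)}$, a union bound finishes the proof. ∎

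The event in Lemma 1 depends only on $\varphi$ and the hidden edges.

### A Lower Bound for All Contracts

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. Let $\ell$ be critical, with $\lambda_\ell\ge(1+\varepsilon)(\ell/2)\ln2$. For fixed $\mathcal O$ of size $\ell$, with probability $1-o(2^{-n})$ every contract has a bad equilibrium.*

*Proof.* Condition on $\varphi$ and the hidden edges. By Lemma 1, we may assume that every observation has at least $(1-\varepsilon/4)\rho M$ isolated bad profiles.

Fix a contract $\kappa$. For independent costs $c,c'$, put
$$y(o,i)=a+(1-2a)\Pr[c-c'\le\kappa_i(o)-\kappa_i(o^i)],\qquad Y=\sum_o\prod_{i\in\mathcal O}y(o,i).$$
Isolated profiles have disjoint sets of observed edges. By (1),
$$\Pr[\kappa\text{ has no bad equilibrium}]\le\exp\big(-(1-\varepsilon/4)\rho MY\big).\tag{7}$$

We claim that $Y\ge2^\ell G_\ell$. The two values $y(o,i)$ and $y(o^i,i)$ on an edge lie in $[a,1-a]$ and sum to at least $1$. Lower one of them until the sum is $1$. The resulting expression is affine in each edge's remaining parameter, so it is minimised when every edge carries the values $a$ and $1-a$. It then equals $\sum_oa^{d(o)}(1-a)^{\ell-d(o)}$, for integers $d(o)$ with mean $\ell/2$. By convexity, this is least when all $d(o)\in\{\lfloor\ell/2\rfloor,\lceil\ell/2\rceil\}$. The claim follows.

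The equilibria under $\kappa$ depend only on how each difference $\kappa_i(o)-\kappa_i(o^i)$ compares with the finitely many possible cost differences. So each of the $L=\ell2^{\ell-1}$ edges of $Q_\ell$ has a bounded number of *types*. Call an edge *weak* if its payment difference is at most the largest cost difference in absolute value. Only two types are not weak.

On every edge, the product of the two $y$-values is at least $a(1-a)$. On a weak edge both values exceed $a$ by a positive constant. Their product is then at least $(1+\theta)a(1-a)$, for a constant $\theta>0$.

There are at most $2^{(1+o(1))L}$ assignments of types with at most $2^\ell\sqrt\ell=o(L)$ weak edges. For each of them, the claim bounds (7) by $2^{-(1+\varepsilon/2)L}$.

There are at most $2^{O(L)}$ other assignments. For these, the inequality of arithmetic and geometric means gives
$$Y\ge2^\ell(a(1-a))^{\ell/2}(1+\theta)^{\sqrt\ell},$$
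so (7) is at most $\exp(-\Omega(L(1+\theta)^{\sqrt\ell}))$. Summing over all assignments gives $2^{-\Omega(L)}=o(2^{-n})$. ∎

### Contracts that Meet the Lower Bound

The converse rests on a statement about orientations. A *Poisson process of clauses* with intensity $\nu$ contains each $T\subseteq\{1,\dots,\ell\}$ an independent Poisson number of times, with mean $\nu(T)$.

**Lemma 2.** *Fix $a\in(0,1/4]$, $\varepsilon,\delta\in(0,1)$ and $C>0$. Let $\nu(T)=\Lambda\pi(T)$ for $|T|>\delta\ell$ and $\nu(T)=0$ otherwise, where $0\le\Lambda G_\ell\le(1-\varepsilon)(\ell/2)\ln2$. Mark any vertices of $Q_\ell$ at pairwise distance greater than $\ln\ell$, and mark one edge at each. Then place an independent Poisson process with intensity $\nu$ at every vertex.*

*With probability $1-O(2^{-C\ell})$, there is a balanced orientation in which every marked edge leaves its marked vertex and no clause at any vertex $o$ is contained in $\mathrm{In}(o)$.*

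*Proof Sketch.* We partition the edges into subcubes of constant dimension and orient these independently, keeping almost one bit of entropy per edge. At each vertex we weight the permitted in-sets so that the weight has conditional mean exactly $1$ given any $k$ of the subcubes there. In the second moment of the total weight, every connected cluster of at most $k$ vertices then contributes zero. For a large constant $k$, the remaining clusters are negligible. The full proof is in the Supplementary Material. ∎

**Proposition 3.** *Fix $\varepsilon\in(0,1)$. Let $\ell$ be critical, with $\lambda_\ell\le(1-\varepsilon)(\ell/2)\ln2$. A fixed set $\mathcal O$ of size $\ell$ is clean but not sufficient with probability $o(2^{-n})$.*

*Proof.* Condition on $\varphi$ and the hidden edges, assuming the conclusions of Lemma 1 for a small $\xi$. Condition also on which bad candidates have short clauses, and on those clauses. This determines whether $\mathcal O$ is clean, and we suppose that it is. For each such candidate, mark its observation and an edge there whose direction belongs to its clause.

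We next dominate the long clauses by Poisson processes. Examine the remaining bad stable profiles in order, revealing whether each is a candidate and, if so, its clause. We claim that, given the past, $v$ has the long clause $T$ with probability at most
$$(1+o(1))a^{-j(v)}\pi(T).\tag{8}$$

To see this, call an observed edge at $v$ *private* if its other end is not stable. Fix the data of all edges other than the private edges of $v$. This determines everything revealed about other stable profiles. Every factor of $\pi(T)$ is at least $a$, so $v$ now has clause $T$ with probability at most $a^{-j(v)}\pi(T)$. These bounds sum to at most $a^{-J}(1-a)^\ell=o(1)$. The only remaining condition is that $v$ has no short clause, and this costs a factor $1+o(1)$. This proves (8).

A Poisson process on long clauses with intensity $(1+\xi)a^{-j(v)}\pi$ has total mass $o(1)$. It therefore consists of the single clause $T$ with probability at least (8). We can thus couple the profiles successively with independent Poisson processes, so that each revealed clause belongs to its profile's process.

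For small $\xi$, the total intensity at each observation is at most
$$(1+\xi)\big((1+\xi)\rho+a^{-J}\xi\big)M\pi\le(1+\varepsilon)\rho M\pi.$$
Add independent clauses to reach equality. Apply Lemma 2 with $\Lambda=(1+\varepsilon)\rho M$, with $C=2/\alpha$, and with $\varepsilon^2$ in place of $\varepsilon$. By (2), except with probability $o(2^{-n})$, some balanced orientation eliminates all bad profiles.

It remains to show that an equilibrium survives. For this step, condition instead on $\varphi$, the hidden edges, and the observed edges at bad stable profiles. These determine which balanced orientations eliminate all bad profiles. If there are any, take the first in a fixed order.

By Lemma 1 there are $\Omega(2^\ell M)$ isolated good profiles. Their observed edges are disjoint and have not been revealed. By (2) and (3), each is independently an equilibrium with probability at least $2aG_\ell$. Hence none is an equilibrium with probability at most $\exp(-\Omega(2^\ell\lambda_\ell))$. Finally, $2^\ell\lambda_\ell/\mu_\ell=G_\ell/a^\ell\ge3^{\ell/2}$, so
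$$2^\ell\lambda_\ell\ge3^{\ell/2}\max\{\mu_\ell,\lambda_\ell\}=2^{\Omega(n)}.$$
This failure probability is therefore also $o(2^{-n})$. ∎

### The Threshold

For $1\le\ell\le n/2$, put
$$R_\ell=\max\left\{\frac{\mu_\ell}{\ln\binom n\ell},\ \frac{\lambda_\ell}{(\ell/2)\ln2}\right\}.$$
The first ratio compares hard equilibria with the freedom to choose the observable set. The second compares bad equilibria per observation with the freedom to choose the contract.

**Theorem 1.** *Consider the random game of Section 3. Fix $\varepsilon\in(0,1)$ and let $1\le\ell=\ell(n)\le n/2$.*

1. *If $R_\ell\ge1+\varepsilon$, then whp no set of $\ell$ variables is sufficient.*
2. *If $R_\ell\le1-\varepsilon$, then whp some set of $\ell$ variables is sufficient.*

*Proof.* Sufficiency passes to supersets. It is therefore enough to treat the largest $\ell$ satisfying the first hypothesis and the smallest satisfying the second. Both are critical by (4).

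In part 1, one of the two ratios is at least $1+\varepsilon$. If it is the first, Proposition 1 shows that the expected number of sets without a bad hard equilibrium is $(1+o(1))\binom n\ell e^{-\mu_\ell}=o(1)$. If it is the second, apply Proposition 2 and a union bound over all sets.

In part 2, Proposition 1 gives a clean set whp. By Proposition 3 and a union bound, whp every clean set of size $\ell$ is sufficient. ∎

**Corollary 1.** *In the same model, let $\ell_0$ be the least $\ell$ with $R_\ell\le3/4$. Then whp $\mathrm{mon}(B,\varphi)\in\{\ell_0-1,\ell_0\}$, and*
$$\ell_0=\frac{n\ln\beta-\ln n}{\ln(\beta/m)}+O(1).$$

*Proof.* Increasing $\ell$ by one at least halves both $\mu_\ell$ and $\lambda_\ell$, and hence $R_\ell$. Thus $R_{\ell_0-2}>3/2$, and Theorem 1 applies at $\ell_0-2$ and at $\ell_0$. For critical $\ell$, both denominators in $R_\ell$ are $\Theta(n)$, so (4) gives the formula. ∎

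For $q=1/2$ and no costs, $\beta=3/2$ and $m=1/2$. This gives $n\log_3(3/2)-\log_3n+O(1)$, or about $0.369n$.

Finally, we determine when equilibria may be tested one at a time.

**Theorem 2.** *In the random game of Section 3, let $\mathcal O$ be a set of $\ell=\ell(n)\ge1$ variables fixed in advance.*

1. *Suppose that $a\ge1/5$, or that $\lambda_\ell\le(1-\varepsilon)(\ell/2)\ln2$ for a fixed $\varepsilon\in(0,1)$. Then whp $\mathcal O$ is sufficient if and only if it has no bad hard equilibrium. The probability that it is sufficient is $e^{-\mu_\ell}+o(1)$.*
2. *Suppose that $a<1/5$ and $\ell=\lfloor xn\rfloor$, where $x$ is fixed in the non-empty interval*
$$\frac{\ln\beta}{\ln(\beta/(2a))}<x<\frac{\ln\beta}{\ln\big(\beta/\sqrt{a(1-a)}\big)}.$$
*Then there is $\delta'>0$ such that whp every set of at most $2^{\delta'\ell}$ bad profiles is eliminable, but the set of all bad profiles is not.*

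*Proof.* Note that $a\ge1/5$ is equivalent to $2a\ge\sqrt{a(1-a)}$.

For part 1, by passing to subsequences we may assume that $\mu_\ell$ tends to infinity or is bounded. The even profiles are bad hard equilibria independently, so the probability that there is none is at most $e^{-\mu_\ell/2}$. This settles the first case.

If $\mu_\ell$ is bounded, then $\ell=\Omega(n)$. When $a\ge1/5$ we also have $\lambda_\ell=O(\mu_\ell)$. So the stated bound on $\lambda_\ell$ holds for large $n$ under either hypothesis. Let $\ell_1$ be the least size that satisfies this bound and has $\mu_{\ell_1}\le1/n$. By (4), $\ell_1$ is critical.

If $\ell\le\ell_1$, then $\ell$ is critical too, and Propositions 1 and 3 give the result. If $\ell>\ell_1$, they show that a fixed subset of $\mathcal O$ of size $\ell_1$ is sufficient whp. Then so is $\mathcal O$, and $e^{-\mu_\ell}\to1$.

In part 2, $\mu_\ell=2^{-\Omega(n)}$. Apply (5) with a sufficiently small $\delta'$ in place of $\delta$. Whp every bad candidate has more than $\delta'\ell$ agents in its clause. By (2), a uniformly random orientation leaves any given bad profile as an equilibrium with probability less than $2^{-\delta'\ell}$. So any set of at most $2^{\delta'\ell}$ bad profiles is eliminated by some orientation.

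On the other hand, the largest $\ell'$ with $\lambda_{\ell'}\ge\ell'$ is critical and exceeds $\ell$. Apply Proposition 2 to a fixed superset of $\mathcal O$ of size $\ell'$. Whp no contract on that superset, and hence none on $\mathcal O$, eliminates all bad profiles. ∎

## 6 Concluding Remarks

In these random games the principal must observe a constant fraction of the agents, whatever she is prepared to pay. Contracts with two payment levels meet the lower bound to within one observed variable. Theorem 2 also limits any simplification of the theory of eliminability: for $a<1/5$, checking all sets of bad equilibria of subexponential size gives the wrong answer on almost all games throughout a linear range of $\ell$.

The proofs use pure equilibria, one variable per agent, and a positive probability of tied costs. Random truth tables generally have no short formulas, so the results do not describe random succinct goals. The upper bound is also non-constructive. We do not know whether a contract at the threshold can be found in time polynomial in the size of the truth tables.

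## 7 Supplementary Material

We first construct balanced orientations that are almost as well spread as independent coin flips.

**Lemma 3.** *For every $\eta\in(0,1/2)$ and every sufficiently large even $b$, there is a distribution on balanced orientations of $Q_b$ with two properties. It is invariant under automorphisms, and any prescribed orientation of any $s$ edges has probability at most $(1/2+\eta)^s$.*

*Proof.* Independently leave each edge blank with probability $\eta$, and otherwise direct it uniformly at random. An edge $e$ lies in $b-1$ four-cycles, any two of which share no other edge. Call such a cycle a *detour* of $e$ if its other three edges are blank. The number $t_e$ of detours is binomial with parameters $b-1$ and $\eta^3$.

For each directed edge $e$ with $t_e\ge\eta^3b/2$, send $1/t_e$ units of flow around each of its detours, in the direction of $e$. The sum of these flows is a circulation. Let $A_e$ be the event that $t_e<\eta^3b/2$, or that $e$ is blank and carries net flow of absolute value greater than $1$.

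Given the set of blank edges, the flow on a blank edge is a sum of at most $b-1$ independent symmetric terms. Each has absolute value at most $2/(\eta^3b)$. The Chernoff and Hoeffding bounds therefore give $\Pr[A_e]\le e^{-\Omega(b)}$.

Each $A_e$ depends on $O(b^2)$ edges, and each edge affects $O(b^2)$ of these events. So the local lemma applies with $d=O(b^4)$ and $x=b^{-5}$. Condition on no $A_e$ occurring. The circulation then has value exactly $1$ along every directed edge, and absolute value at most $1$ on every blank edge.

Write its values $f_e$ relative to a fixed balanced orientation. Since $b$ is even, $(1+f_e)/2$ is again a circulation, with values in $[0,1]$. By integrality of network flows, it can be rounded to a $\{0,1\}$-valued circulation without changing its integral entries. Mapping back to $\pm1$ gives a balanced orientation that keeps all directions originally chosen.

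This orientation agrees with a prescription on $s$ edges only if each of them was blank or was directed as prescribed. By the local lemma, the conditional probability of this is at most
$$\left(\frac{1+\eta}{2}\right)^s\big(1+O(b^{-3})\big)^s\le(1/2+\eta)^s.$$
Applying a uniformly random automorphism preserves the bound and gives invariance. ∎

### Proof of Lemma 2

Choose $\eta\in(0,1/2)$ with $H(\eta)+\log_2(1+2\eta)\le\varepsilon a/2$, and choose $b$ by Lemma 3. Throughout, $\ell$ is sufficiently large. For a set $\omega$ of directions, write $\nu[\omega]=\sum_{T\subseteq\omega}\nu(T)$.

**Step 1: A random balanced orientation.** Split the directions into groups of size $b$ and one last group of size between $b$ and $2b-1$. A *block* is a subcube spanned by one group. The blocks partition the edges, and two distinct vertices lie in at most one common block.

*Freeze* every block of the last group and every block containing a marked edge. In a frozen block with $d$ directions, orient $\lceil d/2\rceil$ directions from even vertices to odd vertices, and the others from odd to even. A block contains at most one marked vertex and $d\ge2$, so this choice can make its marked edge point as required. Since marked vertices are far apart, each vertex has fewer than $3b$ frozen edges.

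Orient the other, *free*, blocks independently using Lemma 3. Call the resulting orientation $\sigma$. Even vertices have out-degree $\lceil\ell/2\rceil$ and odd vertices have out-degree $\lfloor\ell/2\rfloor$.

By invariance, $\omega_o=\mathrm{In}_\sigma(o)$ is uniform on a product set $\Omega_o$. This set has one coordinate for each free block at $o$, ranging over the subsets of size $b/2$ of that block's directions.

Put $x_o=1/2$ if $\ell$ is even. If $\ell$ is odd, put $x_o=a$ for even $o$ and $x_o=1-a$ for odd $o$. Then $x_o\ge a$, and the values at the two ends of any edge sum to $1$. The number $h_o=\nu[\omega]$ is the same for all $\omega\in\Omega_o$. By (3), $h_o\le2x_o\Lambda G_\ell$, so
$$e^{h_o}\le2^{(1-\varepsilon)x_o\ell}.\tag{9}$$

Call $\omega,\omega'\in\Omega_o$ *near* if $|\omega\triangle\omega'|\le\eta\ell$, and *far* otherwise. There is a constant $c_0\in(0,1)$ such that $\zeta=2^{-c_0\ell}$ has the following properties.

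- **(P1)** If $\omega,\omega'$ are far, then $\nu[\omega\cap\omega']\le\zeta$.
- **(P2)** For $t\ge2$ independent uniform elements of $\Omega_o$, we have $\mathbb E\,\nu[\omega_1\cap\dots\cap\omega_t]\le\zeta^t$.
- **(P3)** For every vertex set $S$ and all fixed $\omega'_o\in\Omega_o$,
$$\Pr_\sigma[\omega_o\text{ is near }\omega'_o\text{ for all }o\in S]\cdot\prod_{o\in S}e^{h_o}\le\zeta^{|S|}.$$

For (P1), equation (3) and $a/(1-a)\le1/3$ give the bound $\ell\,3^{-\eta\ell/2}$.

For (P2), a clause of positive intensity is contained in $\omega_o$ with probability at most $u=(1/2+\eta)^{\delta\ell-3b}$. The expectation is therefore at most $h_ou^{t-1}\le(\ell u)^{t/2}$.

For (P3), there are at most $2^{H(\eta)\ell|S|}$ choices of near in-sets. Each consistent choice prescribes every free edge touching $S$. There are at least $\sum_{o\in S}x_o(\ell-3b)$ such edges, because the weights $x_o$ sum to $1$ on each edge. By Lemma 3 and (9), the base-two logarithm of the left side is at most
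$$\sum_{o\in S}\Big(-\varepsilon x_o\ell+\big(H(\eta)+\log_2(1+2\eta)\big)\ell+3b\Big)\le|S|\,(-\varepsilon a\ell/2+3b).$$

**Step 2: Concentration at one vertex.** Fix $o$ and drop the subscript. Let $I(\omega)$ indicate that no clause of the process at $o$ is contained in $\omega$. Put $F(\omega)=e^hI(\omega)-1$. For $A\subseteq\Omega$, let
$$X_A=\frac1{|\Omega|}\sum_{\omega\in A}F(\omega).$$
We claim that, for every fixed even $r$,
$$\mathbb EX_A^r=O(\zeta^{r/2}).\tag{10}$$
It is enough to bound the average of $\big|\mathbb E\prod_{j=1}^rF(\omega_j)\big|$ over all tuples in $\Omega^r$.

Fix a tuple and join two indices if their sets are near. Let $U$ be the set of isolated indices. In each other component, choose a rooted spanning tree. Let $t$ be the total number of tree edges, so that $t\ge(r-|U|)/2$.

Call a clause *shared* if it is contained in $\omega_j$ for at least two indices $j$. For $j\in U$, let $s_j$ be the total intensity of shared clauses contained in $\omega_j$, and let $D_j$ indicate that one of them is present. By (P1), $s_j\le r\zeta$.

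The unshared clauses contained in $\omega_j$ affect no other factor. For $j\in U$, averaging over them replaces $F(\omega_j)$ by $e^{s_j}(1-D_j)-1$. This has absolute value at most $2r\zeta+D_j$. Since also $|F|\le e^h$,
$$\Big|\mathbb E\prod_jF(\omega_j)\Big|\le e^{ht}\,\mathbb E\Big[\prod_{j\text{ a root}}\big(1+e^hI(\omega_j)\big)\prod_{j\in U}(2r\zeta+D_j)\Big].$$

The first product decreases with the Poisson counts and the second increases. Harris's inequality [1960] says that such functions of independent variables have non-positive covariance. We may therefore bound their expectations separately.

The roots are pairwise far. For any set $W$ of roots, inclusion–exclusion and (P1) give
$$\mathbb E\prod_{j\in W}e^hI(\omega_j)\le\exp\Big(\sum_{\{i,j\}\subseteq W}\nu[\omega_i\cap\omega_j]\Big)\le e^{r^2\zeta},$$
where the sum is over pairs of distinct roots. So the first product has expectation $O(1)$.

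Expand the second product. Suppose that $D_j=1$ for all $j\in U'\subseteq U$. Choose a witnessing shared clause for each $j$, and group the indices by their witness. This partitions $U'$, with distinct clauses for distinct parts. Distinct clauses are present independently, each with probability at most its intensity. Hence
$$\mathbb E\prod_{j\in U}(2r\zeta+D_j)\le O(1)\sum_{\mathcal P}\prod_{P\in\mathcal P}w_P.$$
Here $\mathcal P$ ranges over partitions of $U$, with $w_P=\zeta$ for singletons and $w_P=\nu[\bigcap_{j\in P}\omega_j]$ otherwise.

Thus, for every tuple, $\big|\mathbb E\prod_jF(\omega_j)\big|$ is at most a constant times
$$\sum_{U,\mathcal P,\mathcal F}\ \prod_{P\in\mathcal P}w_P\prod_{\{i,j\}\in\mathcal F}e^h\,\mathbf 1[\omega_i\text{ is near }\omega_j].$$
The sum now runs over all sets $U$, all partitions $\mathcal P$ of $U$, and all forests $\mathcal F$ on the other indices with no isolated vertex.

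In each summand, the two products involve disjoint indices. Average the first using (P2). Average the second by removing leaves one at a time, using (P3) for a single vertex. The result is at most $\zeta^{|U|+|\mathcal F|}\le\zeta^{r/2}$, where $|\mathcal F|$ counts edges. The number of summands depends only on $r$, which proves (10).

**Step 3: Cancelling low-order terms.** Put $k=\lceil7(C+1)/c_0\rceil$. Call $o$ *regular* if $|X_A|\le\zeta^{1/4}$ for every set $A$ obtained by fixing at most $2k$ coordinates of $\Omega$. There are $\ell^{O(1)}$ such sets. Taking $r$ large in (10), Markov's inequality gives
$$\Pr[o\text{ is not regular}]\le2^{-(C+4)\ell}.\tag{11}$$

Let $\mathcal L$ be the span of the functions on $\Omega$ that depend on at most $k$ coordinates. Use the inner product given by the uniform measure. Taking products of one-coordinate bases gives an orthonormal basis $\chi_1,\dots,\chi_d$ of $\mathcal L$ with $d=\ell^{O(1)}$. Each $\chi_i$ is bounded by a constant and depends on at most $k$ coordinates.

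If $o$ is regular, then
$$\langle F,\chi_i\rangle=O(\zeta^{1/4}),\qquad \Gamma_{ij}:=\langle e^hI\chi_i,\chi_j\rangle=\mathbf 1[i=j]+O(\zeta^{1/4}).$$
So $\Gamma$ is invertible. Solve $\sum_j\Gamma_{ij}z_j=-\langle F,\chi_i\rangle$ and put $\psi=\sum_jz_j\chi_j$. Then $\|\psi\|_\infty\le\zeta^{1/5}$, and $\psi$ is the unique element of $\mathcal L$ for which
$$g=e^hI\,(1+\psi)-1$$
is orthogonal to $\mathcal L$. If $o$ is not regular, put $g=0$. In both cases $g$ has conditional mean zero on $\Omega$ given any $k$ or fewer coordinates.

Permuting directions within the free groups at $o$ acts transitively on $\Omega$. It preserves $\nu$, $\mathcal L$ and regularity. By uniqueness of $\psi$, the expectation $\mathbb Eg(\omega)$ over the Poisson process does not depend on $\omega$. Its average over $\omega$ is zero, so $\mathbb Eg(\omega)=0$ for every $\omega$.

Define $K(\omega,\omega')=\mathbb E[g(\omega)g(\omega')]$. We have $\mathbb E[e^{2h}I(\omega)I(\omega')]=e^{\nu[\omega\cap\omega']}$. By (11) and $e^{2h}\le4^\ell$, the event that $o$ is not regular contributes only $O(4^{-\ell})$. Therefore
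$$K(\omega,\omega')=\big(1+O(\zeta^{1/5})\big)e^{\nu[\omega\cap\omega']}-1+O(4^{-\ell}).$$
Restoring subscripts and using (P1),
$$|K_o(\omega,\omega')|\le\zeta^{1/6}+2e^{h_o}\,\mathbf 1[\omega\text{ is near }\omega'].\tag{12}$$

**Step 4: The second moment.** Let
$$Z=\mathbb E_\sigma\prod_o\big(1+g_o(\omega_o)\big).$$
This is a function of the Poisson processes. The random functions $g_o$ are independent and have mean zero at every point. So $\mathbb EZ=1$ and
$$\mathbb EZ^2=\sum_SK_S,\qquad K_S=\mathbb E_{\sigma,\sigma'}\prod_{o\in S}K_o(\omega_o,\omega'_o).$$
Here $S$ ranges over all vertex sets, and $\sigma'$ is an independent copy of $\sigma$ with in-sets $\omega'_o$. Expanding (12) and applying (P3) with $\sigma'$ fixed gives
$$|K_S|\le(\zeta^{1/6}+2\zeta)^{|S|}\le(3\zeta^{1/6})^{|S|}.$$

Link two vertices if they lie in a common free block. This graph has maximum degree at most $\Delta=\ell2^b$. Different components of $S$ involve disjoint sets of free blocks, so $K_S$ is the product of its values on the components.

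If $1\le|S|\le k$, then $K_S=0$. Indeed, take $o\in S$. Fewer than $k$ blocks at $o$ contain another member of $S$. Average $\sigma$ over the other free blocks at $o$. This affects only the factor $K_o$, and by Step 3 it makes that factor zero.

A graph of maximum degree $\Delta$ has at most $(e\Delta)^s$ connected sets of size $s$ containing a given vertex. Also $3e\Delta\zeta^{1/6}\le\zeta^{1/7}$. Consequently,
$$\mathbb EZ^2\le\prod_{S\text{ connected},\ |S|>k}(1+|K_S|)\le\exp\Big(2^\ell\sum_{s>k}\zeta^{s/7}\Big)=1+O(2^{-C\ell}).$$

By Chebyshev's inequality and (11), with probability $1-O(2^{-C\ell})$ we have $Z\ne0$ and every vertex is regular. Then some orientation in the support of $\sigma$ has $1+g_o(\omega_o)\ne0$ at every vertex. At a regular vertex this forces $I_o(\omega_o)=1$. That orientation is balanced, directs the marked edges as required, and has no clause at any vertex $o$ contained in $\mathrm{In}(o)$. ∎
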